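# Inference of Synchronous Grammars from Sentences and Logical Forms

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that synchronous grammars relating strings to trees can be learned exactly in polynomial time from membership and equivalence queries, with no alignments and no distributional condition on the nonterminals. The result covers unambiguous grammars of fixed rank and fan-out, and positively weighted ones if queries return weights. The time is polynomial in the size of the grammar, the size of the counterexamples, and the number of strings that can express one tree. The learner obtains a generator and, with a similar dependence on the number of trees per string, a parser. In particular, every function defined by an unambiguous inversion transduction grammar is learnable once its inputs are bracketed, and every injective one once its outputs are. Assuming local pseudorandom generators, random examples alone do not suffice, even when only the directions of the rules are unknown.

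## 1. Introduction

A sentence and its meaning are built by the same derivation, but the pair does not say which words express which part of the meaning. Nor does it reveal the syntactic categories, or the rules of word order. Recovering the relation from such pairs is the problem of semantic parsing (Zettlemoyer & Collins, 2005; Wong & Mooney, 2006). It also arises in machine translation when one of the two languages has been parsed (Galley et al., 2004), and in inferring the front end of a compiler from the syntax trees that it returns.

Clark (2011) took the theory of learning transductions beyond the subsequential functions of Oncina et al. (1993), to a class of inversion transduction grammars (ITGs; Wu, 1997). His algorithm identifies the functions that have a *finite kernel*: apart from preterminals, each nonterminal must generate what can occur in a single context. The bounds are stated in terms of this kernel and of the data already seen, and not in terms of the smallest grammar. He asked for polynomial characteristic sets, and proposed query learning and a bounded degree of non-functionality as further directions.

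In this paper we show that if one side of the transduction is a tree, the kernel condition can be dropped altogether. We give a query algorithm that is polynomial in the size of the target grammar itself. The grammar may be nondeterministic, may reorder constituents, and may have empty and discontinuous constituents. Every unambiguous context-free language is the domain of a function that we can learn. When the target maps sentences to meanings, each membership query can be answered by asking for the meaning of a plain string.

The main idea is a second use of functional dependency. Clark uses it to refute incorrect rules. We never refute a rule, and use it to bound a search. If each sentence has few meanings and each meaning has few sentences, then a context taken from an example admits few candidate constituents, *whether or not that context is correctly aligned*. A chart built from all conceivable rules therefore stays small. This lets us generate by asking membership queries. Generation can in turn be learned by linear algebra, and a second chart turns the learned generator into a parser.

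There are three limitations. We do not solve the problem in which neither side is parsed. Our hypotheses are polynomial-time programs and are not themselves grammars. Finally, the time depends on the number of paraphrases, which is exponential for a grammar with many independent choices of synonym.

## 2. Definitions

The learner knows a finite alphabet $\Sigma$ and a finite ranked alphabet $\Gamma$ with arities at most two. Higher arities can be removed by currying both the data and the rules. We write $|t|$ for the number of nodes of a tree. A *context* $C$ is a tree with one special leaf $\square$, and $C[s]$ is the result of putting $s$ there.

We fix constants $d,r\ge1$, the *fan-out* and the *rank*. The degrees of our polynomials depend on them.

An *item* $(u,t)$ consists of a tuple $u$ of between $1$ and $d$ strings, and a tree $t$. Its *dimension* is the length of the tuple. An item $(w,t)$ of dimension one is a *pair*.

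A *template* with $k\le r$ arguments, of dimensions $d_1,\dots,d_k\le d$, has the form $\theta=(\alpha,\beta)$, where:

- $\alpha$ is a tuple of between $1$ and $d$ strings, made of letters and of the variables $x_{ij}$ with $i\le k$ and $j\le d_i$;
- $\beta$ is a tree over $\Gamma$ with additional leaves $y_1,\dots,y_k$;
- every variable occurs exactly once.

The item $\theta(z_1,\dots,z_k)$ is obtained by substituting the strings of $z_i$ for the $x_{ij}$, and its tree for $y_i$. A *bicontext* is a template with one argument whose value is a pair. We omit unnecessary subscripts.

A *grammar* $G$ has nonterminals, each with a dimension, and a start symbol $S$ of dimension one. Its rules have the form
$$A\to\theta(B_1,\dots,B_k),$$
with matching dimensions, and each has a positive rational weight. A derivation evaluates to an item, and its weight is the product of the weights of its rules. We require that each pair have finitely many derivations from $S$, and write $f_G(w,t)$ for their total weight. The pair is *positive* if $f_G(w,t)>0$. We write $|G|$ for the length of a binary description of $G$, alphabets included.

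For example, the rules
$$S\to(x_1x_2{+},\ {+}(y_1,y_2))(S,S),\qquad S\to(1,1),\qquad S\to(2,2)$$
relate postfix sums to their syntax trees.

We say that $G$ is *$K$-bounded* if each tree occurs in at most $K$ positive pairs. It is *$K$-bounded in both directions* if the same also holds for each string.

We use the learning model of Angluin (1987). A *value query* returns $f_G(w,t)$. For an unambiguous grammar, meaning one with at most one derivation per pair, we take all weights to be $1$, and this is an ordinary membership query. An *equivalence query* submits a polynomial-time program for a function $h$ on pairs. The teacher accepts if $h=f_G$, and otherwise returns a pair on which they differ. We write $m$ for the largest $|w|+|t|$ among the counterexamples received so far.

From now on the target $G$ is $K$-bounded, with $K\ge1$, and $f=f_G$. In particular, each tree has finitely many derivations from $S$.

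**Lemma 1.** *If $(w,t)$ is positive, then $|w|\le|G|^2|t|$, and $f(w,t)$ has bit length polynomial in $|G|$ and $|t|$.*

*Proof.* At most $|t|$ rule applications in a derivation of $(w,t)$ contribute a symbol of $\Gamma$. The others have $\beta=y_1$, and form chains that end just above a contributing application. If such a chain, together with its end, repeated a nonterminal, pumping would give infinitely many derivations with tree $t$. So there are at most $|G||t|$ applications, each with at most $|G|$ letters.

There are at most $(|G|+1)^{|G||t|}$ such derivations. Their weights have polynomial bit length and a common denominator, namely the product of the denominators in $G$ raised to the power $|G||t|$. □

## 3. Principles

We begin by extracting every rule that an example might contain. Let $\mathrm{Tem}(w,t)$ be the set of templates $(\alpha,\beta)$ such that each maximal block of letters in $\alpha$ is a substring of $w$, and $\beta$ is obtained from a subtree of $t$ by replacing some disjoint subtrees with variables. A template has at most $d(r+1)$ blocks, and $\beta$ is specified by at most $r+1$ nodes of $t$. So this set can be listed in polynomial time.

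For a finite set $E$ of positive pairs, let $\mathrm{Tem}(E)$ be the union of these sets. Let $G_E$ consist of the rules of $G$ that occur in some derivation of some pair in $E$, and put $f_E=f_{G_E}$. The learner does not know $G_E$, which serves only to measure progress.

**Lemma 2.**

1. *The template of every rule of $G_E$ is in $\mathrm{Tem}(E)$.*
2. *For each nonterminal $A$ in a rule of $G_E$, there is a bicontext $c\in\mathrm{Tem}(E)$ such that $f(c(z))>0$ for every item $z$ derived from $A$.*
3. *We have $f_E\le f$. If $f_E(w,t)<f(w,t)$, then adding $(w,t)$ to $E$ adds a rule to $G_E$.*

*Proof.* The first claim holds because templates delete nothing. For the second, take a derivation of a pair in $E$ that uses $A$, and remove a subderivation from $A$. The remaining templates compose to a bicontext $c\in\mathrm{Tem}(E)$. Inserting a derivation of $z$ gives a derivation of $c(z)$, and weights cannot cancel. For the third, $f-f_E$ is the weight of the derivations that use a rule outside $G_E$. □

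Let $\Theta$ be a finite set of templates, $h$ a function on pairs, and $Z$ a set of items. We define $\mathrm{Chart}(\Theta,h,Z)$ to be the least set $X$ with the following property:

> If $z=\theta(z_1,\dots,z_k)$ lies in $Z$, where $\theta\in\Theta$ and all $z_i\in X$, and if $h(c(z))>0$ for some bicontext $c\in\Theta$, then $z\in X$.

We compute it by adding items one at a time, trying the templates, arguments and bicontexts in a fixed order. We consult $h$ only for items in $Z$. We will use two choices of $Z$:

- $Z_t$ contains the items whose tree is a subtree of $t$;
- $Z_{w,N}$ contains the items whose strings are substrings of $w$ and whose tree has at most $N$ nodes.

The chart may contain many items that are not constituents. From the example $(12{+},\ {+}(1,2))$ we extract the correct bicontext $(1x{+},\ {+}(1,y))$, but also $(x2{+},\ {+}(1,y))$. The latter admits the item that pairs the string $1$ with the tree $2$. The next lemma shows that such errors are affordable.

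**Lemma 3.** *Let $\Theta=\mathrm{Tem}(E)$.*

1. *If $f_E(w,t)>0$, then $(w,t)$ lies in both $\mathrm{Chart}(\Theta,f,Z_t)$ and $\mathrm{Chart}(\Theta,f,Z_{w,|t|})$.*
2. *Using value queries, $\mathrm{Chart}(\Theta,f,Z_t)$ can be computed in time polynomial in $|G|$, $K$, $|t|$ and the total size of $E$.*
3. *If $G$ is $K$-bounded in both directions, then $\mathrm{Chart}(\Theta,f,Z_{w,N})$ has at most $K|\Theta|(|w|+1)^{2d}$ items.*

*Proof.* Take a derivation of $(w,t)$ in $G_E$. The value of each subderivation lies in $Z_t\cap Z_{w,|t|}$. By induction from the leaves it enters both charts, since Lemma 2 supplies its template and a bicontext that admits it. This proves the first claim.

For the second, fix a bicontext $c$ and a subtree $s$ of $t$. The tree of $c(u,s)$ does not depend on $u$. So if $c(u,s)$ is positive, its string is one of at most $K$ strings, and these have polynomial length by Lemma 1. The tuple $u$ consists of at most $d$ substrings of that string. Hence the chart has polynomially many items, each of polynomial size. As $r$ is fixed, there are polynomially many combinations to try before each addition.

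For the third, fix $c$. There are at most $(|w|+1)^{2d}$ tuples $u$ of the appropriate dimension. For each of them, the string of $c(u,s)$ does not depend on $s$, while distinct $s$ give distinct trees. So at most $K$ choices of $s$ are admitted. □

Define $g_E(w,t)$ to be $f(w,t)$ if $(w,t)\in\mathrm{Chart}(\mathrm{Tem}(E),f,Z_t)$, and $0$ otherwise. Given $t$, the learner can list all the nonzero values of $g_E(\cdot,t)$ in polynomial time. By Lemma 3,
$$f_E\le g_E\le f. \tag{1}$$

We next turn these lists into vectors. Number the letters $1,\dots,|\Sigma|$, put $q=|\Sigma|+1$, and let $\bar w$ be the integer that $w$ denotes in base $q$. This map is injective. The *moments* of a finitely supported function $\varphi:\Sigma^*\to\mathbb Q$ are the $2K$ numbers
$$p_j=\sum_w\varphi(w)\,\bar w^{\,j},\qquad 0\le j<2K,$$
where $0^0=1$. The following is Prony's method, as used by Ben-Or & Tiwari (1988).

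**Lemma 4.** *A vector in $\mathbb Q^{2K}$ is the moment vector of at most one function with at most $K$ nonzero values. In polynomial time we can find that function, or report that there is none.*

*Proof.* The difference of two solutions has at most $2K$ nonzero values and zero moments. It vanishes because a Vandermonde matrix with distinct nodes is invertible.

Suppose that a solution has $k$ nonzero values. The Vandermonde factorisation shows that $(p_{i+j})_{0\le i,j<K}$ has rank $k$, and that its leading $k\times k$ block is invertible. The equations
$$\sum_{i<k}a_ip_{i+j}=-p_{k+j}\qquad(j<k)$$
therefore determine the polynomial $x^k+\sum_{i<k}a_ix^i$ whose roots are the numbers $\bar w$ in the support. Integer roots can be found in polynomial time (Lenstra et al., 1982). A further linear system gives the values. We check the result against all $2K$ moments, and report failure if this or any earlier step fails. □

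A *test* is a pair $(C,j)$, where $C$ is a context and $0\le j<2K$. Put
$$D=|G|\,(2K)^{2dr}.$$

**Lemma 5.** *Consider the matrix whose rows are trees $s$, whose columns are tests $(C,j)$, and whose entries are the $j$th moments of $f_E(\cdot,C[s])$. It has rank at most $D$.*

*Proof.* Let $V(x)=(1,x,\dots,x^{2K-1})$. Define a square matrix $M(w)$ by the polynomial identity
$$V(x)M(w)=V(q^{|w|}x+\bar w).$$
Then $M(vw)=M(v)M(w)$, and setting $x=0$ gives $M(w)_{0j}=\bar w^{\,j}$.

Take a derivation in $G_E$ with tree $C[s]$. The root of $s$ is contributed by one $\Gamma$-labelled node of the template of one rule application. Mark that application, and call the rule and node together the *type* $\nu$. There are at most $|G|$ types. Let $I$ be the set of indices $i$ for which $y_i$ lies below the node. The *lower part* of the derivation is the tuple of subderivations at the arguments in $I$. The *upper part* is the rest, including the marked application.

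Fix $\nu$. A tuple of subderivations is a possible lower part just when it makes the subtree at the marked node equal to $s$. An incomplete marked derivation is a possible upper part just when replacing that subtree by $\square$ leaves $C$. Call these sets $L_\nu(s)$ and $U_\nu(C)$. The derivations of type $\nu$ with tree $C[s]$ correspond bijectively to $U_\nu(C)\times L_\nu(s)$, and weights multiply. We discard any type for which this product is always empty. For the remaining types all these sets are finite, since each tree has finitely many derivations.

The derived string has the form $v_0u_1v_1\cdots u_lv_l$, with $l\le dr$. The $u_i$ are the strings of the lower part. The $v_i$, and the order in which the strings of the lower part appear, depend only on the upper part. So the $j$th power of the number denoted by this string is
$$\bigl(M(v_0)M(u_1)\cdots M(u_l)M(v_l)\bigr)_{0j}.$$
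This is a linear form in the tensor product of the matrices of the lower strings, taken in a fixed order. Its coefficients depend only on $j$ and the upper part.

Summing with weights over $L_\nu(s)$ and $U_\nu(C)$, the contribution of $\nu$ is an inner product of a vector depending on $s$ with a vector depending on $(C,j)$. These vectors have length $(2K)^{2l}\le(2K)^{2dr}$. Summing over types gives the bound. □

We can compute $g_E$, but the rank bound concerns $f_E$, and it need not hold for $g_E$. By (1), however, a violation of the bound exposes a pair that uses a new rule.

## 4. Algorithm

We learn the moments as a multiplicity tree automaton. The construction follows Habrard & Oncina (2006) and Marušić & Worrell (2015). We give it in full because we need it for a function of arbitrary rank, and need all queried trees to be small when written out.

Let $p$ be any function from trees to $\mathbb Q^{2K}$. For a test $e=(C,j)$, put $\langle s,e\rangle=p_j(C[s])$. A *table* consists of trees $s_1,\dots,s_n$ and tests $e_1,\dots,e_n$ such that the matrix $(\langle s_a,e_b\rangle)$ is invertible. Each tree $s$ then has unique coordinates $\kappa(s)\in\mathbb Q^n$ satisfying
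$$\langle s,e_b\rangle=\sum_a\kappa_a(s)\langle s_a,e_b\rangle\quad\text{for all }b.$$
For $\sigma\in\Gamma$ of arity $k\le2$, define recursively
$$\mu(\sigma(t_1,\dots,t_k))=\sum_{a_1,\dots,a_k}\mu_{a_1}(t_1)\cdots\mu_{a_k}(t_k)\;\kappa(\sigma(s_{a_1},\dots,s_{a_k})),$$
and put $\hat p(t)=\sum_a\mu_a(t)\,p(s_a)$. The empty table gives $\hat p=0$. Once these polynomially many coefficients have been stored, $\hat p$ can be evaluated without access to $p$.

**Lemma 6.** *Suppose that $\hat p(t)\ne p(t)$, and that $t$ and all the $s_a$ have at most $N$ nodes. With polynomially many evaluations of $p$, we can extend the table by one tree and one test. The new tree is a subtree of $t$. The new context is either $\square$, or an old context enlarged by at most $N+1$ nodes.*

*Proof.* Call $(s,e)$ a *defect* if $\langle s,e\rangle\ne\sum_a\kappa_a(s)\langle s_a,e\rangle$. Adding a defect preserves invertibility: subtracting this combination of the old rows from the new row leaves only its last entry nonzero.

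If $\mu(t)=\kappa(t)$, then $(t,(\square,j))$ is a defect for some $j$. Otherwise take a minimal subtree $s$ of $t$ with $\mu(s)\ne\kappa(s)$. It is not a leaf. Suppose that $s=\sigma(t_1,t_2)$. Since $\mu(t_i)=\kappa(t_i)$ and the matrix is invertible, some test $(C,j)$ in the table has
$$p_j(C[\sigma(t_1,t_2)])\ne\sum_{a,b}\kappa_a(t_1)\kappa_b(t_2)\,p_j(C[\sigma(s_a,s_b)]).$$
Then either $(t_1,(C[\sigma(\square,t_2)],j))$ or one of the pairs $(t_2,(C[\sigma(s_a,\square)],j))$ is a defect. For otherwise, expanding first $t_1$ and then $t_2$ would give equality. The unary case needs only the first expansion. □

The learner takes $p(t)$ to be the moment vector of $g_E(\cdot,t)$. It defines $\hat f(\cdot,t)$ by applying Lemma 4 to $\hat p(t)$, using the zero function if that fails.

In *generation mode* the hypothesis is $h=\hat f$.

In *parsing mode* the learner keeps a second set $P$ of positive pairs. To evaluate $h(w,t)$, it computes
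$$\mathrm{Chart}(\mathrm{Tem}(P),\hat f,Z_{w,|t|}),$$
abandoning the computation if the number of items exceeds $K|\mathrm{Tem}(P)|(|w|+1)^{2d}$. If the computation finishes and the chart contains $(w,t)$, then $h(w,t)=\hat f(w,t)$. Otherwise $h(w,t)=0$.

In neither mode does evaluating $h$ require queries. Algorithm 1 assumes that upper bounds on $|G|$ and $K$ are known. We remove this assumption in Section 6.

**Algorithm 1** Learn a synchronous grammar

1. Let $E$, $P$ and the table be empty.
2. Construct $\hat f$ and $h$, and ask an equivalence query. If it is accepted, stop. Otherwise let $(w,t)$ be the counterexample.
3. If $\hat f(w,t)=f(w,t)$, recompute $h(w,t)$, checking against $f$ every value of $\hat f$ that the chart consults.
   - If all agree, add $(w,t)$ to $P$ and go to step 2.
   - Otherwise replace $(w,t)$ by a consulted pair on which they disagree.
4. If $g_E(w,t)\ne f(w,t)$, add $(w,t)$ to $E$, empty the table, and go to step 2.
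5. Extend the table by applying Lemma 6 to $t$.
6. If the table now has $D+1$ rows, list all pairs $(w',C[s])$ with $g_E(w',C[s])>0$, where $s$ is a tree of the table and $C$ is the context of one of its tests. Add them to $E$ and empty the table.
7. Go to step 2.

It matters that $E$ and $P$ are kept apart. The set $E$ may contain trees much larger than any counterexample. If they were used for parsing, they could return to the table through step 3, and sizes could multiply from one round to the next.

## 5. Learnable class

The definition of the class places no condition on the distributions of the nonterminals. We describe some of its members.

Take an unambiguous ITG that defines a function, and suppose that its inputs carry the unlabelled bracketing of their derivations. Use a single binary tree symbol $\circ$. The straight rule $A\to[BC]$ and the inverted rule $A\to\langle BC\rangle$ become
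$$A\to(x_1x_2,\ \circ(y_1,y_2))(B,C),\qquad A\to(x_2x_1,\ \circ(y_1,y_2))(B,C).$$
A terminal rule pairs its output string with its input string written as a unary tree. The trees record neither nonterminals, nor directions, nor alignments. The resulting grammar is unambiguous and $1$-bounded.

If instead the outputs are bracketed, we exchange the two sides. The grammar is then $K$-bounded in both directions whenever the function is at most $K$-to-one. Here a membership query on $(w,t)$ can be answered by requesting the translation of $w$.

Tree templates may have any depth, as in the rules of Galley et al. (2004). With $d>1$, the string side is a multiple context-free grammar (Seki et al., 1991), so cross-serial dependencies are allowed. Any unambiguous non-deleting grammar of this kind, paired with its derivation trees, is $1$-bounded in both directions.

Finite-state transductions need no bracketing, since a string is already a unary tree. A transition from $A$ to $B$ that reads $a$ and writes $v$ becomes $A\to(vx,a(y))(B)$. This covers the subsequential functions, and more generally all unambiguous functional transducers.

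If queries return only membership, we cannot simply allow arbitrary ambiguity. The identity on the language of a nondeterministic finite automaton is $1$-bounded, and these languages are cryptographically hard to learn with membership queries (Angluin & Kharitonov, 1995).

## 6. Correctness

**Lemma 7.** *Suppose that $G$ is $K$-bounded, and in parsing mode that it is $K$-bounded in both directions. Then step 5 is always possible. Every update of $P$ adds a rule to $G_P$, and every update of $E$ adds a rule to $G_E$.*

*Proof.* Suppose that the condition in step 3 holds. Since $(w,t)$ is a counterexample, we are in parsing mode and $h(w,t)=0<f(w,t)$. If all the consulted values agree, the chart computation is the same as it would be with $f$. By Lemma 3(3) it is not abandoned, so the finished chart omits $(w,t)$. Lemma 3(1) gives $f_P(w,t)=0$, and Lemma 2(3) shows that $G_P$ gains a rule.

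Whenever step 4 is reached, $\hat f(w,t)\ne f(w,t)$. If $g_E(w,t)\ne f(w,t)$, then $f_E(w,t)<f(w,t)$ by (1), and $G_E$ gains a rule.

Otherwise $\hat f(\cdot,t)\ne g_E(\cdot,t)$. The latter function has at most $K$ nonzero values, so Lemma 4 would recover it from $p(t)$. Hence $\hat p(t)\ne p(t)$, and Lemma 6 applies.

Finally, suppose that the table has $D+1$ rows. Its matrix is invertible, so by Lemma 5 it differs from the corresponding matrix for $f_E$. Thus $g_E$ and $f_E$ differ on some pair $(w',C[s])$ with $C$ and $s$ from the table. On that pair, (1) gives $0\le f_E<g_E\le f$. The pair is therefore among those added in step 6, and $G_E$ gains a rule. □

**Theorem 1.** *Fix the rank and fan-out. There is a deterministic algorithm that exactly learns $f_G$, for every $K$-bounded grammar $G$, from value and equivalence queries in time polynomial in $|G|$, $K$ and $m$. It need not know these numbers. Given a tree $t$, its output lists all positive pairs $(w,t)$, with their weights.*

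*If $G$ is $K$-bounded in both directions, the same holds for the algorithm in parsing mode. Given $w$ and $N$, its output also lists all positive pairs $(w,t)$ with $|t|\le N$.*

*Both listing procedures use no queries. They take time polynomial in $|G|$, $K$, $m$ and, respectively, $|t|$ or $|w|+N$.*

*Proof.* Suppose first that the bounds are known. By Lemma 7, each of $E$ and $P$ is updated at most $|G|$ times. While $E$ is unchanged, the table is extended at most $D+1$ times. Every counterexample causes an update or an extension. So the teacher accepts after $O(|G|D)$ equivalence queries.

We now bound the sizes of the objects involved. The set $P$ contains at most $|G|$ pairs, all supplied by the teacher. A pair consulted in step 3 has the form $c(z)$, with $c\in\mathrm{Tem}(P)$ and $z\in Z_{w,|t|}$. Its tree has at most $2m$ nodes, and its string has length $O(m)$.

By Lemma 6, the trees of the table therefore have at most $2m$ nodes, and its contexts have at most $(D+1)(2m+1)$. Every tree at which we evaluate $p$, and every tree in $E$, has $O(Dm)$ nodes. The set $E$ has at most $|G|K(D+1)^2$ pairs, and Lemma 1 bounds their strings. So $E$ has polynomial total size throughout, and by Lemma 3(2) each evaluation of $p$ takes polynomial time.

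The entries of the table have polynomial bit length by Lemma 1. By Cramer's rule, so do the stored coefficients of $\mu$, and they have a common denominator $\Delta$ of polynomial bit length. The recursion for $\mu(t)$ is multilinear and uses one coefficient at each node. Hence $\Delta^{|t|}\mu(t)$ is an integer vector whose bit length is at most $|t|$ times a polynomial. With Lemma 4, this shows that $\hat f$ can be evaluated in polynomial time. The limit on the chart then gives the same for $h$. The whole run is therefore polynomial, at each moment, in terms of the counterexamples seen so far.

If the bounds are unknown, try $B=1,2,4,\dots$ in place of both $|G|$ and $K$. Abandon a run if a step fails, or if it exceeds the time bound just proved for $B$ and the current $m$. A run with $B\ge\max(|G|,K)$ succeeds. An earlier run can return only a hypothesis that the teacher has accepted, and the evaluation time of that hypothesis does not depend on $B$ being large enough.

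It remains to list translations. At the end $h=f$, and $h(w,t)$ is always either $0$ or $\hat f(w,t)$. Given $t$, Lemma 4 lists the support of $\hat f(\cdot,t)$, and we keep the strings on which $h$ is positive. Given $w$ and $N$, in parsing mode, we run the chart computation with $Z_{w,N'}$ for each $N'\le N$. From each computation that finishes, we keep the pairs $(w,t)$ with $|t|=N'$ and $\hat f(w,t)>0$. By the definition of $h$, these are exactly the required pairs. □

## 7. Other learning models

A uniform bound on paraphrase is unnecessary if we are interested only in pairs up to a given size. We can then also dispense with equivalence queries, using the reductions of Angluin (1987) and Goldman & Mathias (1996).

**Corollary 1.** *Let $n$ be given. Let $G$ be any grammar whose restriction to trees of at most $n$ nodes is $K$-bounded in both directions. Call a pair small if $|w|,|t|\le n$.*

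1. *Take any distribution on strings of length at most $n$. From random strings labelled with their small positive pairs, together with value queries, we can find with probability $1-\delta$ a parser for small pairs with error at most $\varepsilon$. The time is polynomial in $|G|$, $K$, $n$, $1/\varepsilon$ and $\log(1/\delta)$.*
2. *There is a learner without queries for which each such $G$ has a characteristic set of total size polynomial in $|G|$, $K$ and $n$. On any sample of triples $(w,t,f(w,t))$ containing this set, the learner returns a hypothesis that is correct on all small pairs. Its time is polynomial in these parameters and the size of the sample.*

*Proof.* Index each nonterminal by the size of the tree that it derives, up to $n$, and add a new start symbol. This gives a $K$-bounded grammar of polynomial size for the restriction, and its value queries can be answered using those for $G$. Run the algorithm in parsing mode on this target, supplying only small counterexamples.

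For the first claim, answer the $i$th equivalence query by testing the parser on $\lceil\varepsilon^{-1}\ln(2^i/\delta)\rceil$ fresh examples, and stop if it makes no error. An error yields a small counterexample. The probability of stopping with error greater than $\varepsilon$ is at most $\sum_i\delta2^{-i}=\delta$.

For the second, fix an order on the small pairs. Consider the run in which the teacher always returns the least small counterexample, stopping when there is none. The characteristic set consists of the queries and counterexamples of this run, with their values. The passive learner answers value queries from its sample, and equivalence queries with the least small counterexample in its sample. It stops when it cannot continue. On any sample containing the characteristic set, it reproduces the run. □

One might hope that random examples alone would suffice if there were no hidden nonterminals and the lexicon were known. We show that inversion by itself prevents this.

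Consider trees with leaves $a,b$ and binary symbols $\circ,\sigma_1,\dots,\sigma_n$. For $\xi\in\{0,1\}^n$, let $Y_\xi(t)$ be the string of leaves of $t$ after exchanging the two children of every $\sigma_i$ with $\xi_i=1$. This function has a $1$-bounded grammar with one nonterminal. Only the directions of its rules are unknown.

**Lemma 8.** *For every $Q:\{0,1\}^k\to\{0,1\}$ there are a tree $t_Q$ over $a,b,\circ,\sigma_1,\dots,\sigma_k$ and distinct strings $w_0,w_1$ such that $Y_\xi(t_Q)=w_{Q(\xi)}$ for all $\xi$.*

*Proof.* We simulate a program over the group $S_3$, in the sense of Barrington et al. (1990). Its generators satisfy $\rho^3=\tau^2=1$ and $\rho\tau=\tau\rho^{-1}$. Say that $\pi:\{0,1\}^k\to S_3$ is *realised* if there are trees $t_\gamma$, and distinct strings $v_\gamma$ of equal length, such that
$$Y_\xi(t_\gamma)=v_{\gamma\pi(\xi)}\qquad\text{for all }\gamma\in S_3\text{ and all }\xi.$$
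The constant $1$ is realised by six trees with different three-letter yields, using only $\circ$. If $\pi$ is realised, then so is $\gamma_0\pi$ for any constant $\gamma_0$, using the trees $t_{\gamma\gamma_0}$.

We claim that $\tau^{\xi_i}\pi$ is also realised. List the group as $\eta_{2j}=\rho^j$ and $\eta_{2j+1}=\tau\rho^j$, for $j=0,1,2$. The relations give
$$\eta_x\,\tau\rho^c=\eta_{2c+1-x},$$
with indices modulo $6$. So for $c\in\{0,1,2\}$, right multiplication by $\tau\rho^c$ reverses the first $2c+2$ entries of the list, and separately reverses the rest.

Given $\gamma$, choose $c$ with $\gamma\tau\gamma^{-1}=\tau\rho^c$. Join the trees $t_{\eta_0\gamma},\dots,t_{\eta_{2c+1}\gamma}$ in that order, using only $\sigma_i$. Join the remaining trees $t_{\eta_x\gamma}$, if any, in the same way, and attach them on the right using $\circ$. Call the result $t'_\gamma$, and put
$$v'_\gamma=v_{\eta_0\gamma}\cdots v_{\eta_5\gamma}.$$
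These strings are distinct and have equal length. If $\xi_i=0$, then $Y_\xi(t'_\gamma)=v'_{\gamma\pi(\xi)}$. If $\xi_i=1$, then block $x$ of the output comes from $t_{\eta_x\gamma\tau}$, and so $Y_\xi(t'_\gamma)=v'_{\gamma\tau\pi(\xi)}$. This proves the claim.

Thus every product of constants and factors $\tau^{\xi_i}$ is realised. For $J\subseteq\{1,\dots,k\}$ put $\chi_J=\sum_{i\in J}\xi_i$. Since $2$ is invertible modulo $3$, there is a Fourier expansion $Q\equiv\sum_Jc_J(-1)^{\chi_J}\pmod 3$. Therefore
$$\rho^{Q(\xi)}=\prod_J\tau^{\chi_J}\rho^{c_J}\tau^{\chi_J}$$
is realised. Take $t_Q=t_1$, $w_0=v_1$ and $w_1=v_\rho$. □

We use the local pseudorandom generator assumption in the form given by Daniely & Vardi (2021). It says that for every constant $s>1$ there are $k$ and $Q:\{0,1\}^k\to\{0,1\}$ with the following property. Draw $\xi\in\{0,1\}^n$ uniformly, and draw $n^s$ independent uniform $k$-tuples $I$ of distinct indices. Then no probabilistic polynomial-time algorithm distinguishes, with advantage greater than $1/3$, the tuples labelled by $Q(\xi_I)$ from the tuples labelled by independent random bits.

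**Theorem 2.** *Under this assumption, no algorithm PAC-learns the functions $Y_\xi$ from examples $(t,Y_\xi(t))$ in time polynomial in $n$ and the size of the examples, even if it may return any polynomial-time hypothesis.*

*Proof.* Suppose that a learner, with error and failure probability $1/10$, has a time bound of degree $c\ge1$. Take $k$ and $Q$ for $s=c+2$. Convert a tuple $I$ with label $\ell$ into the example whose tree is $t_Q$, with each $\sigma_j$ renamed $\sigma_{I_j}$, and whose string is $w_\ell$. These trees have a constant number of nodes. So for large $n$ the learner uses at most $n^{c+1}$ examples.

Run the learner, enforcing the time bounds on it and on its hypothesis. Accept if the hypothesis is correct on at least three quarters of $n$ further examples. If the labels are $Q(\xi_I)$, the examples are independent and labelled by $Y_\xi$, by Lemma 8. We then accept with probability at least $9/10-o(1)$. If the labels are random, we accept with probability $o(1)$. This contradicts the assumption. □

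## 8. Discussion

To our knowledge, Theorem 1 is the first polynomial-time result for learning unaligned synchronous grammars that requires neither determinism nor a distributional property of the nonterminals. The use of bicontexts, and the extraction of all possible rules from examples, come from Clark (2011). His setting is not contained in ours, since he needs neither trees nor queries. Yoshinaka & Kanazawa (2011) extend distributional learning to abstract categorial grammars, which can describe sentences together with meanings, again under distributional restrictions.

Sakakibara (1990) learns context-free grammars from structural descriptions, and Fisman et al. (2022) treat a class of probabilistic grammars in that model. These algorithms return grammars. However, the words of the sentence appear in order at the leaves of each tree, so the alignment and the word order are given. In our setting the string and the tree need have no symbol in common.

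In the direction from trees to strings, Laurence et al. (2014) learn deterministic, order-preserving transducers. Mayer et al. (2017) give query algorithms for the case of one state, and show that even there it is NP-complete to decide whether a sample is consistent with some transducer. We avoid that problem by never choosing an alignment. Encoding output strings by numbers or matrices is familiar from work on equivalence (Seidl et al., 2018), and the linear algebra of Section 4 descends from Beimel et al. (2000). What we add is the bound on the charts, which converts between checking, generating and parsing, and the use of (1) to learn from a generator that may be incomplete.

Two questions seem the most useful to pursue. One is whether the learner can return a weighted synchronous grammar of polynomial size, perhaps with negative weights. That would allow it to sum over exponentially many readings of a sentence. The other is whether the number of paraphrases can be replaced by the size of a weighted automaton that represents them, which would accommodate independent choices of synonym.
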